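\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PPAD}{\textup{\textsf{PPAD}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{A Payoff-Independent Correlation Device Gives\\
Every Finite Game a Quasi-strict Equilibrium}
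\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium is quasi-strict if each player uses all of her pure best responses. By a theorem of Norde, bimatrix games always have such an equilibrium, whereas games with three or more players need not. We give an extension of Norde's theorem to any number of players. Divide one unit uniformly at random among the players and show each player only her own share, which has no effect on payoffs. We prove that every finite game extended by these signals has a quasi-strict equilibrium, and that play can be kept arbitrarily close to one Nash equilibrium of the original game. With two players both shares are common knowledge, and Norde's theorem follows.

When the signals may be tailored to the game, a finite signal distribution and an exact quasi-strict equilibrium for it can be computed in deterministic polynomial time. We show this for rational payoffs given in strategic form or, more generally, as matrix products. The latter format includes polymatrix, graphical, anonymous and congestion games with explicitly listed actions and tables. The algorithm uses at most one signal per action, and there are three-player games in which some player needs that many.
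\end{abstract}

\section{Introduction}

In a Nash equilibrium~\cite{nash} a player uses only best responses. She is free to leave some of them unused, and the equilibrium may depend on her doing so. Harsanyi's \emph{quasi-strict} equilibrium~\cite{harsanyi-a} removes this freedom: the actions played must be exactly the best responses. Generic games have no other equilibria~\cite{harsanyi-b}, and Norde~\cite{norde} proved that every bimatrix game, however degenerate, has at least one. With three players existence fails~\cite{vandamme}. This failure is closely tied to the impossibility theorem of Cubitt and Sugden for justifiable play~\cite{cubitt,squires}.

Hansen and Nie~\cite{hansen-nie} recently simplified Norde's proof and determined the complexity on both sides of this divide. Finding a quasi-strict equilibrium is $\PPAD$-complete for two players, and deciding whether one exists is $\exists\RR$-complete for every fixed number $n\ge3$ of players. In the light of these results, existence appears to be a peculiarity of bimatrix games. We show that it is the two-player case of a theorem about all finite games.

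Following Aumann~\cite{aumann}, suppose that a \emph{device} sends each player a private signal that has no effect on payoffs. An equilibrium of the extended game is quasi-strict if, after each signal, a player uses exactly the actions that are optimal given that signal. Ordinary correlated equilibria exist because the players can ignore their signals. That argument is not available here. A public signal does not help either, since each of its values would give a quasi-strict equilibrium of the original game.

Our main result is that private signals always suffice, and that for each $n$ a single device serves all games. The \emph{simplex device} draws $(r_1,\dots,r_n)$ uniformly from $\{r\in[0,1]^n:\sum_ir_i=1\}$ and shows $r_i$ to player~$i$.

\begin{restatable}{theorem}{thmexist}
\label{thm:exist}
Every finite game with $n\ge2$ players has a quasi-strict equilibrium for the simplex device. Moreover, every component of Nash equilibria of nonzero index contains an equilibrium $\sigma^*$ with the following property. For each $\eps>0$ there is a quasi-strict equilibrium $y$ for the simplex device in which every $y_i$ is a step function and $\|y_i(r)-\sigma_i^*\|\le\eps$ for all $r\in[0,1]$.
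\end{restatable}

For $n=2$ each player can deduce the other's share. The signal is then public, and we recover Norde's theorem. Thus two players are special because one share determines the whole division.

The proof is short. We take an analytic branch of equilibria of Harsanyi's logarithmic games~\cite{harsanyi-b} and let each player play a Taylor polynomial of her strategy, of degree proportional to her share. Given her own share, the chance that a product of the opponents' Taylor terms is present depends only on its total degree. Her expected payoffs are therefore determined by the payoff series along the branch. On that branch the probability of an action and its payoff slack have complementary orders of vanishing. As a result, an action enters the support at exactly the share at which it becomes a best response.

We next turn to computation. For $n=2$ an equilibrium for the simplex device yields a Nash equilibrium, which is $\PPAD$-hard to find~\cite{cdt}. The problem becomes tractable when the algorithm may choose the device, even for many succinctly described games. We use the \emph{matrix product form} of Definition~\ref{def:mp}. Games in strategic form, as well as polymatrix, graphical, anonymous and congestion games with explicitly listed actions and tables, can be put in this form in polynomial time.

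\begin{restatable}{theorem}{thmalg}
\label{thm:alg}
There is a deterministic polynomial-time algorithm that, given a game with rational payoffs in matrix product form, outputs a finite device and an exact quasi-strict equilibrium for it. All probabilities are rational, and no player has more signals than actions.
\end{restatable}

The condition to be met is not closed, and it is not known in advance which incentive constraints should be tight. We find them through an increasing chain of dual cones, defined relative to a small set of pure profiles. If the chain eliminates the whole set, we must produce a new profile. Our argument that one exists uses Markov chains whose rates are doubly exponentially far apart, so it cannot be carried out numerically. We work with lowest-order terms only, and we bound the number of rounds by running one ellipsoid method for each cone in the chain.

The same chain describes all the outcomes that can be obtained.

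\begin{restatable}{theorem}{thmface}
\label{thm:face}
For every finite game, the closure of the set of outcomes of quasi-strict equilibria for finite devices is a face of the polytope of correlated equilibria. This face meets every component of Nash equilibria of nonzero index. For rational games in strategic form, a linear description of it can be computed in polynomial time.
\end{restatable}

Finally, the number of signals in Theorem~\ref{thm:alg} cannot be reduced in general, and the device in Theorem~\ref{thm:exist} cannot be replaced by a fixed finite one.

\begin{restatable}{theorem}{thmlower}
\label{thm:lower}
For every $K\ge1$ there is a $2\times(K+1)\times(K+1)$ game with payoffs in $\{0,-1\}$ such that every finite device admitting a quasi-strict equilibrium has at least $K+1$ signals for player~2.
\end{restatable}

\subsection{Related work}

Besides the proofs in~\cite{norde,hansen-nie}, Norde's theorem has a proof by Fujimoto, Karunathilake and Ranade~\cite{fujimoto}. Brandt and Fischer~\cite{brandt} treated two-player zero-sum games and symmetric games with two actions per player, where quasi-strict equilibria can be found efficiently. For arbitrary games, the closest results we know are due to Viossat. He showed that a unique correlated equilibrium is a quasi-strict Nash equilibrium~\cite{viossat-unique}. He also showed that every game has a Nash equilibrium against which each pure best response is used in some correlated equilibrium~\cite{viossat-dual}.

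Applying a refinement to the game extended by a device is the approach of Dhillon and Mertens~\cite{dhillon}, who did so for perfection. Denti and Ravid~\cite{denti} study another non-closed condition on the best responses in a correlated equilibrium, called separation. In both cases some Nash equilibrium satisfies the requirement, so no signals are needed for existence.

Algebraic branches of logarithmic equilibria go back to Harsanyi~\cite{harsanyi-b}; see also~\cite{schanuel}. In linear programming the corresponding curve is the central path, whose limit is strictly complementary~\cite{guler}. In a game the limit need not be quasi-strict, which is why we use the higher Taylor coefficients.

The use of stationary distributions of dual solutions is due to Hart and Schmeidler~\cite{hart} and Nau and McCardle~\cite{nau}. When all profiles are included, the first cone in our chain is that of Myerson's dual vectors~\cite{myerson}, and the iteration is in the spirit of facial reduction~\cite{borwein}. Papadimitriou and Roughgarden~\cite{papadimitriou} combined stationary distributions with the ellipsoid method to compute correlated equilibria of succinct games. Jiang and Leyton-Brown~\cite{jiang} obtained exact solutions by cutting with pure profiles, as we do. Those algorithms do not guarantee quasi-strictness. On the other hand, they only require that expected payoffs be efficiently computable, and we do not know whether Theorem~\ref{thm:alg} holds in that generality.

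\section{Preliminaries}

A finite game has players $1,\dots,n$ with $n\ge2$, finite action sets $A_i$, and payoffs $u_i\colon A\to\RR$, where $A=\prod_iA_i$. We put $m=\max_i|A_i|$, write $\Delta(A_i)$ for the set of mixed strategies of player~$i$, and let $\Sigma=\prod_i\Delta(A_i)$. Functions on $A$ are extended multilinearly to all of $\prod_i\RR^{A_i}$. Norms are Euclidean.

\begin{definition}[Devices and quasi-strict equilibria]
A device is a probability distribution on $T_1\times\dots\times T_n$, where each signal set $T_i$ is finite or equal to $[0,1]$. It is finite if all $T_i$ are finite, and in that case every signal is required to have positive probability. A strategy of player~$i$ is a measurable map $y_i\colon T_i\to\Delta(A_i)$. Given a strategy profile $y$ and a signal $\tau\in T_i$, let
\[
U_i(a\mid\tau)=\mathbb E\bigl[u_i\bigl(a,(y_j(\tau_j))_{j\ne i}\bigr)\bigm|\tau_i=\tau\bigr],
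\qquad
BR_i(\tau)=\argmax_{a\in A_i}U_i(a\mid\tau).
\]
The profile $y$ is a quasi-strict equilibrium for the device if $\supp y_i(\tau)=BR_i(\tau)$ for every $i$ and almost every $\tau$. Its outcome is the induced distribution on $A$.
\end{definition}

With one signal per player this is Harsanyi's definition. For a general finite device it is Harsanyi's definition applied to the finite game whose pure strategies are the maps $T_i\to A_i$, where $y_i$ randomizes independently for each signal. The following example is in the style of the paradox of Cubitt and Sugden~\cite{cubitt}.

\begin{example}
\label{ex:cycle}
Let $n=3$, $A_i=\{0,1\}$ and $u_i(c)=-c_ic_{i+1}$, with indices modulo~$3$. Action~$0$ is always optimal. Action~$1$ is optimal exactly when player~$i+1$ is certain to play~$0$. Without signals, quasi-strictness would make player~$i$ use action~$1$ if and only if player~$i+1$ does not, which is impossible on an odd cycle.

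With the simplex device, let player~$i$ play~$0$ if $r_i<1/2$ and mix otherwise. If $r_i>1/2$, she knows that player~$i+1$ plays~$0$, so she is indifferent. If $r_i<1/2$, then $r_{i+1}>1/2$ has positive conditional probability, and she strictly prefers~$0$. This is a quasi-strict equilibrium.
\end{example}

For the existence proof we need two standard facts. Define $F_0\colon\Sigma\to\Sigma$ by
\[
F_0(\sigma)_i=\argmax_{x\in\Delta(A_i)}\Bigl(u_i(x,\sigma_{-i})-\tfrac12\|x-\sigma_i\|^2\Bigr).
\]
This is the map of G\"ul, Pearce and Stacchetti~\cite{gps}, and its fixed points are the Nash equilibria. They form finitely many connected components. The \emph{index} of a component is its fixed point index under $F_0$; see~\cite{mclennan}.

\begin{proposition}
\label{prop:index}
The indices of the components sum to~$1$. If a component has nonzero index, then each of its neighborhoods contains a fixed point of every continuous self-map of $\Sigma$ that is uniformly close enough to $F_0$.
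\end{proposition}

\begin{proposition}[Curve selection, {\cite[Proposition~8.1.13]{bcr}}]
\label{prop:curve}
If $z$ is in the closure of a semialgebraic set $\Gamma\subseteq\RR^d$, there is a real analytic map $\gamma\colon(-1,1)\to\RR^d$ with $\gamma(0)=z$ and $\gamma(t)\in\Gamma$ for $t>0$.
\end{proposition}

The input format of our algorithm is also known as a weighted automaton, a tensor train, or a read-once oblivious algebraic branching program.

\begin{definition}[Matrix product form]
\label{def:mp}
A function $f\colon X_1\times\dots\times X_n\to\QQ$ on a product of finite sets is in matrix product form if it is given by a list of rational $d_{k-1}\times d_k$ matrices $M_k(a)$, for $1\le k\le n$ and $a\in X_k$, with $d_0=d_n=1$ and
\[
f(c)=M_1(c_1)M_2(c_2)\cdots M_n(c_n).
\]
A game is in matrix product form if each $u_i$ is, with the same order of the players.
\end{definition}

In this format one can, in polynomial time, form linear combinations using block matrices, substitute a constant for an argument, multiply by a function of one argument, and restrict to a product of subsets. Expectations under mixed strategies are products of averaged matrices.

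\begin{example}
In strategic form, polymatrix and graphical games, each table entry contributes to $u_i$ a multiple of a product of indicators $\mathbf 1[c_j=a]$. This is a product of $1\times1$ matrices. In an anonymous game given by tables, $u_i$ is computed by an automaton that records the action of player~$i$ and how often each action has occurred so far. In a congestion game with listed actions and delay tables, $u_i$ is a sum over the resources of automata that record the load and whether player~$i$ contributes to it. The matrices $M_k(a)$ are the transition matrices of these automata.
\end{example}

The algorithm relies on three further standard results.

\begin{proposition}[Stiemke~\cite{stiemke}]
\label{prop:stiemke}
Let $z_1,\dots,z_k\in\RR^d$. If every solution $L$ of the inequalities $\ip{L}{z_l}\le0$, $1\le l\le k$, satisfies all of them with equality, then $\sum_l\lambda_lz_l=0$ for some $\lambda_1,\dots,\lambda_k>0$.
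\end{proposition}

In a finite directed multigraph without loops, a \emph{tree with root $a$} is a choice of one outgoing arc at each vertex other than $a$, such that following the chosen arcs always leads to $a$.

\begin{proposition}[Markov chain tree theorem, see~\cite{anantharam}]
\label{prop:tree}
Give each arc a value, and let $\kappa(a,b)$ be the total value of the arcs from $a$ to $b$. Let $\sigma(a)$ be the sum, over all trees with root $a$, of the product of the values of their arcs. Then $\sigma(a)\sum_b\kappa(a,b)=\sum_b\sigma(b)\kappa(b,a)$ for every $a$.
\end{proposition}

This is a polynomial identity in the values, so it does not require them to be positive.

\begin{proposition}[Central-cut ellipsoid method, {\cite[\S3.2]{gls}}]
\label{prop:ellipsoid}
Given $d\ge1$ and a rational $\delta\in(0,1)$, one can maintain an ellipsoid in $\RR^d$, initially containing $[-1,1]^d$, as follows. A step receives a nonzero rational vector $z$. It replaces the current ellipsoid, with center $x$, by one containing all its points $x'$ with $\ip{z}{x'}\le\ip{z}{x}$. The volume falls below $\delta$ after a number of steps polynomial in $d$ and $\log(1/\delta)$. Until then the centers are rational, with encoding length polynomial in the same parameters, and each step takes polynomial time.
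\end{proposition}

\section{Existence of quasi-strict equilibria with private signals}

Let $\Gamma$ be the set of pairs $(\mu,\sigma)$ with $\mu>0$ and $\sigma\in\Sigma$ such that
\begin{equation}
\label{eq:barrier}
\sigma_i(a)\,\bigl(u_i(\sigma)+|A_i|\mu-u_i(a,\sigma_{-i})\bigr)=\mu
\qquad\text{for all $i$ and all $a\in A_i$.}
\end{equation}
These are the equilibria of Harsanyi's logarithmic games. The set $\Gamma$ is semialgebraic. We include a proof of the following standard consequence of index theory.

\begin{lemma}
\label{lem:barrier}
Every component of nonzero index contains a point $\sigma^*$ such that $(0,\sigma^*)$ is in the closure of $\Gamma$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and $i$, and let $h(x)=u_i(x,\sigma_{-i})-\frac12\|x-\sigma_i\|^2$. For $\mu>0$ let $F_\mu(\sigma)_i$ be the maximizer of $h(x)+\mu\sum_a\log x(a)$ on $\Delta(A_i)$. It has full support, and by strong concavity it is unique and continuous in $\sigma$. For $x=F_0(\sigma)_i$ and $x'=F_\mu(\sigma)_i$, the optimality conditions give
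\[
\ip{\nabla h(x)}{x'-x}\le0,
\qquad
\ip{\nabla h(x')}{x-x'}=\mu\sum_a\Bigl(1-\frac{x(a)}{x'(a)}\Bigr)\le m\mu.
\]
Adding them yields $\|x'-x\|^2\le m\mu$, so $F_\mu\to F_0$ uniformly. By Proposition~\ref{prop:index} and compactness, fixed points of $F_\mu$ accumulate at a point $\sigma^*$ of the component as $\mu\to0$.

At a fixed point $\sigma$ of $F_\mu$, the quantity $u_i(a,\sigma_{-i})+\mu/\sigma_i(a)$ does not depend on $a$. Averaging with respect to $\sigma_i$ shows that it equals $u_i(\sigma)+|A_i|\mu$. This is~\eqref{eq:barrier}.
\end{proof}

\thmexist*

\begin{proof}
A component of nonzero index exists by Proposition~\ref{prop:index}. Take any such component and let $\sigma^*$ be given by Lemma~\ref{lem:barrier}. By Proposition~\ref{prop:curve} there are convergent power series $\mu(t)$ and $\sigma(t)$ with $\mu(0)=0$ and $\sigma(0)=\sigma^*$, such that $(\mu(t),\sigma(t))\in\Gamma$ for small $t>0$. For a power series $\varphi$, write $\varphi_k$ for its coefficient of $t^k$ and $\ord\varphi$ for the least $k$ with $\varphi_k\ne0$. Define the series
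\[
\nu_i=u_i(\sigma)+|A_i|\mu,
\qquad
s_i(a)=\nu_i-u_i(a,\sigma_{-i}).
\]
By~\eqref{eq:barrier} we have $\sigma_i(a)s_i(a)=\mu$. These three series are positive for small $t>0$, so their lowest coefficients are positive. With $q=\ord\mu\ge1$ and $v_i(a)=\ord\sigma_i(a)$, we obtain
\begin{equation}
\label{eq:orders}
\ord s_i(a)=q-v_i(a),\qquad 0\le v_i(a)\le q.
\end{equation}
Choose $\eta>0$ so small that each series $\varphi$ among the $\sigma_i(a)$ and $s_i(a)$ satisfies
\begin{equation}
\label{eq:eta}
\varphi_d>\sum_{k=d+1}^{q}|\varphi_k|\,\eta^{k-d},\qquad\text{where }d=\ord\varphi.
\end{equation}

Write $\sigma_i(t)=\sum_kx_{i,k}t^k$ with $x_{i,k}\in\RR^{A_i}$, and define the step functions
\begin{equation}
\label{eq:strategy}
y_i(r)=\sum_{k=0}^{q}\mathbf 1[r\ge k/q]\;\eta^kx_{i,k}.
\end{equation}
The coordinates of $x_{i,0}=\sigma_i^*$ sum to one, and those of $x_{i,k}$ sum to zero for $k\ge1$. Together with~\eqref{eq:eta}, this shows that $y_i(r)$ is a mixed strategy with
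\begin{equation}
\label{eq:support}
\supp y_i(r)=\{a\in A_i:v_i(a)\le qr\}.
\end{equation}
Moreover, $y_i(r)\to\sigma_i^*$ uniformly in $r$ as $\eta\to0$.

It remains to determine the best responses. Fix a player $i$ and a share $r$ with $qr\notin\ZZ$, which excludes only finitely many shares. Given $r_i=r$, the other shares are uniformly distributed on the $(n-2)$-dimensional simplex of nonnegative vectors with sum $1-r$. Let $(k_j)_{j\ne i}$ be nonnegative integers with sum $k$, and consider the event that $r_j\ge k_j/q$ for all $j\ne i$. If $k>q(1-r)$, it is empty. If $k<q(1-r)$, it is a translate of the simplex with sum $1-r-k/q$. Equality does not occur. The conditional probability of the event is therefore
\[
\rho(k)=
\begin{cases}
\bigl(1-\frac{k}{q(1-r)}\bigr)^{n-2}&\text{if }k<q(1-r),\\
0&\text{otherwise.}
\end{cases}
\]
It depends only on the sum $k$, it is nonincreasing in $k$, and it vanishes for $k\ge q$.

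For a power series $\varphi$, put $\Lambda(\varphi)=\sum_{k<q}\rho(k)\eta^k\varphi_k$. Substituting~\eqref{eq:strategy} and expanding by multilinearity gives
\[
U_i(a\mid r)=\sum_{k<q}\rho(k)\,\eta^k
\sum_{\substack{(k_j)_{j\ne i}\\ \sum_jk_j=k}}u_i\bigl(a,(x_{j,k_j})_{j\ne i}\bigr).
\]
The inner sum is the coefficient of $t^k$ in $u_i(a,\sigma_{-i}(t))$. Since $\Lambda$ is linear,
\[
U_i(a\mid r)=\Lambda(\nu_i)-\Lambda(s_i(a)),
\]
and the first term does not depend on $a$.

Let $d=\ord s_i(a)$. If $v_i(a)<qr$, then $d>q(1-r)$ by~\eqref{eq:orders}, and $\Lambda(s_i(a))=0$. If $v_i(a)>qr$, then $d<q(1-r)$, so $\rho(d)>0$. The monotonicity of $\rho$ and~\eqref{eq:eta} now give
\[
\Lambda(s_i(a))\ge\rho(d)\,\eta^d\Bigl(s_i(a)_d-\sum_{k=d+1}^q|s_i(a)_k|\,\eta^{k-d}\Bigr)>0.
\]
The first case occurs for every $a\in\supp\sigma_i^*$. Hence $BR_i(r)=\{a:v_i(a)<qr\}$, which equals $\supp y_i(r)$ by~\eqref{eq:support}.
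\end{proof}

\begin{example}
In Example~\ref{ex:cycle}, let every player use action~$1$ with probability $t$. Then~\eqref{eq:barrier} holds with $\mu=t^2(1-t)/(1-2t)$. Thus $q=2$ and $v_i(1)=1$, and~\eqref{eq:strategy} is the strategy with threshold $1/2$ described there.
\end{example}

\begin{corollary}[Norde~\cite{norde}]
Every bimatrix game has a quasi-strict Nash equilibrium.
\end{corollary}

\begin{proof}
For $n=2$ we have $r_2=1-r_1$. Take $(y_1(r),y_2(1-r))$ for any $r$ with $qr\notin\ZZ$.
\end{proof}

\begin{corollary}
\label{cor:finite}
The equilibrium $\sigma^*$ of Theorem~\ref{thm:exist}, viewed as a distribution on $A$, is a limit of outcomes of quasi-strict equilibria for finite devices.
\end{corollary}

\begin{proof}
Show player~$i$ only the interval $(k/q,(k+1)/q)$ that contains $r_i$. Both $y_i(r)$ and $BR_i(r)$ are constant on this interval. The new conditional payoffs are averages of the old ones over the interval, so they have the same maximizers. Now let $\eta\to0$.
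\end{proof}

\section{Complexity of quasi-strict equilibria with private signals}

We begin with a subroutine for matrix products. It combines the basis propagation of Raz and Shpilka~\cite{raz} with minimum-weight bases as in~\cite{agks}. Suppose that each letter $a\in X_k$ has an integer weight $w_k(a)$, written in binary, and a rational coefficient $p_k(a)>0$. The weight $w(x)$ of a word $x$ is the sum of the weights of its letters, and $p(x)$ is the product of their coefficients. Call $c$ \emph{lightest} if it minimizes $w(c)$ subject to $f(c)\ne0$.

\begin{lemma}
\label{lem:lightest}
Given $f$ in matrix product form, one can in polynomial time find a lightest $c$ or determine that $f\equiv0$. If $f\not\equiv0$ and $\sum_{c\text{ lightest}}p(c)f(c)\ge0$, one can in polynomial time find a lightest $c$ with $f(c)>0$.
\end{lemma}

\begin{proof}
For a word $x\in X_1\times\dots\times X_k$, let $M(x)$ be the row vector $M_1(x_1)\cdots M_k(x_k)$. Let $B_0$ contain only the empty word. To obtain $B_k$, scan $B_{k-1}\times X_k$ in order of nondecreasing weight, and keep a word if its vector is not in the span of the vectors kept so far. Then $|B_k|\le d_k$. By induction, every word $x$ of length $k$ satisfies
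\begin{equation}
\label{eq:span}
M(x)\in\spn\{M(x'):x'\in B_k,\ w(x')\le w(x)\}.
\end{equation}
So $B_n$ is empty if $f\equiv0$, and otherwise it consists of one lightest word.

Let $c=xz$ be lightest, where $x$ has length $k$. By~\eqref{eq:span}, some $x'\in B_k$ with $w(x')\le w(x)$ has $f(x'z)\ne0$. Minimality forces $w(x')=w(x)$. Call a word \emph{admissible} if, for each $k$, its prefix of length $k$ has weight in $w(B_k)$. We have shown that all lightest words are admissible. For each $k$ and each of the at most $d_k$ weights in $w(B_k)$, dynamic programming computes the sum of $p(x)M(x)$ over the admissible words of that length and weight. For $k=n$ the result is $\sum_{c\text{ lightest}}p(c)f(c)$.

For the second claim, apply this procedure to the restrictions $c_1=a$ for $a\in X_1$. The sums of those restrictions that contain a lightest word of $f$ add up to a nonnegative number, so one of them is nonnegative. Fix that letter and continue with $c_2,\dots,c_n$.
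\end{proof}

We now define the chain of cones. We may assume that $m\ge2$. Let
\[
E=\{(i,a,b):1\le i\le n,\ a,b\in A_i,\ a\ne b\},\qquad N=|E|,
\]
and define $g\colon A\to\RR^E$ by
\[
g(c)_{iab}=\mathbf 1[c_i=a]\,\bigl(u_i(a,c_{-i})-u_i(b,c_{-i})\bigr).
\]
A distribution $\pi$ on $A$ is a correlated equilibrium if $g(\pi):=\sum_c\pi(c)g(c)\ge0$.

Fix a nonempty set $S\subseteq A$ and put $W_0=\{0\}$. Given a subspace $W_j\subseteq\RR^E$, let $\preceq_j$ be the smallest preorder on each $A_i$ such that $a\preceq_jb$ whenever $L_{iab}\ne0$ for some $L\in W_j$. Write $\up_ja=\{b:a\preceq_jb\}$ and $\up_jc=\prod_i\up_jc_i$. Define
\begin{align*}
Z_j&=\{c\in A:g(c')\perp W_j\text{ for all }c'\in\up_jc\},\\
C_j&=\{L\in\RR^E:L_{iab}\ge0\text{ whenever }a\not\preceq_jb,\ \ \ip{L}{g(c)}\le0\text{ for all }c\in S\cap Z_j\},\\
W_{j+1}&=\spn C_j.
\end{align*}
Informally, $a\preceq_jb$ records that a player who uses $a$ must also use $b$, and $Z_j$ is the set of profiles not yet excluded.

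We have $W_j\subseteq C_j\subseteq W_{j+1}$, so the preorders grow with $j$. Since $W_j$ determines $W_{j+1}$, counting dimensions gives
\begin{equation}
\label{eq:stable}
W_N=C_N=W_{N+1}.
\end{equation}
Enlarging $S$ can only shrink $W_j$, $\preceq_j$ and $C_j$, and can only enlarge $Z_j$. This follows from the definitions by induction on $j$.

For a game in matrix product form, the chain can be computed in time polynomial in $|S|$ and the size of the game. Indeed, $W_{j+1}$ is cut out by the implicit equalities of $C_j$, which are found by linear programming. Their normals are unit vectors or vectors $g(c)$. Hence $W_{j+1}$ has a basis whose encoding length is polynomial in the size of the game alone. To test whether $c\in Z_j$, apply Lemma~\ref{lem:lightest} to the restriction of $\ip{L}{g(\cdot)}$ to $\up_jc$, for each basis vector $L$ of $W_j$.

\begin{example}
Let $n=2$, $A_i=\{0,1\}$, $u_1(c)=u_2(c)=c_1c_2$ and $S=A$. The profile $(1,1)$ forces $L_{i10}=0$ on $C_0$, while the coordinates $L_{i01}$ can be positive. Thus $0\preceq_11$ for both players. The Nash equilibrium $(0,0)$ is excluded from $Z_1$, because $(0,1)$ lies above it and $g(0,1)\not\perp W_1$. The chain stabilizes with $Z_1=\{(1,1)\}$.
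\end{example}

We first treat the case in which some profile of $S$ survives.

\begin{lemma}
\label{lem:success}
Suppose that $S'=S\cap Z_N$ is nonempty. Then there is a distribution $\lambda$ on $A$ with
\begin{equation}
\label{eq:lambda}
\supp\lambda=S',\qquad
g(\lambda)_{iab}=0\ \text{ if }a\preceq_Nb,\qquad
g(\lambda)_{iab}>0\ \text{ if }a\not\preceq_Nb.
\end{equation}
Every such $\lambda$ is a limit of outcomes of quasi-strict equilibria for devices with support $S'$. For a game in matrix product form, one such device and equilibrium, both rational, can be computed in time polynomial in $|S|$ and the size of the game.
\end{lemma}

\begin{proof}
We drop the index $N$ from $\preceq$ and $\up$, and let $E_0=\{(i,a,b)\in E:a\preceq b\}$. By~\eqref{eq:stable}, every $L\in C_N$ lies in $W_N$, so it satisfies all the inequalities defining $C_N$ with equality. Apply Proposition~\ref{prop:stiemke} to the vectors $g(c)$, $c\in S'$, and the negated unit vectors of $E\setminus E_0$. After normalization this gives~\eqref{eq:lambda}.

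Let $\lambda$ satisfy~\eqref{eq:lambda} and let $0<\eps<1/2$. The signals of player~$i$ will be actions. On signal $a$ she plays $a$ with probability $1-\eps$, and otherwise plays a uniformly random element of $\up a$. Denote this mixed strategy by $Q_i(a,\cdot)$. Its support is $\up a$. The matrix $Q_i$ is diagonally dominant, hence invertible, and its inverse is a polynomial in $Q_i$. By transitivity,
\begin{equation}
\label{eq:inverse}
Q_i^{-1}(a',a)\ne0\quad\Longrightarrow\quad a'\preceq a.
\end{equation}

We adjust $\lambda$ to compensate for this randomization. For $c\in S'$ let
\[
g^\eps(c)=g\bigl(Q_1(c_1,\cdot),\dots,Q_n(c_n,\cdot)\bigr).
\]
This is a convex combination of vectors $g(c')$ with $c'\in\up c$, so $g^\eps(c)\perp W_N$. Let $H\subseteq\RR^{E_0}$ be the span of the restrictions $g(c)|_{E_0}$, $c\in S'$. If $L\in\RR^{E_0}$ is orthogonal to $H$, then its extension by zero lies in $C_N=W_N$, and so is orthogonal to $g^\eps(c)$. Consequently $g^\eps(c)|_{E_0}\in H$.

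Choose $B\subseteq S'$ such that the vectors $g(c)|_{E_0}$, $c\in B$, form a basis of $H$. For small $\eps$ the vectors $g^\eps(c)|_{E_0}$, $c\in B$, also form a basis of $H$. There is then a unique $\lambda^\eps\in\RR^{S'}$ that agrees with $\lambda$ outside $B$ and satisfies
\begin{equation}
\label{eq:adjusted}
\sum_{c\in S'}\lambda^\eps(c)\,g^\eps(c)|_{E_0}=0.
\end{equation}
As $\eps\to0$ we have $\lambda^\eps\to\lambda$, so $\lambda^\eps>0$ for small $\eps$. The device draws $c\in S'$ with probability proportional to $\lambda^\eps(c)$ and shows $c_i$ to player~$i$. The outcome tends to $\lambda$.

To check quasi-strictness, fix $i$. For $a\in A_i$ define $P_a,V_a\in\RR^{A_i}$ by
\[
P_a(b)=\sum_{c\in S':\,c_i=a}\lambda^\eps(c)\,u_i\bigl(b,(Q_k(c_k,\cdot))_{k\ne i}\bigr),
\qquad
V_a=\sum_{a'}Q_i(a',a)P_{a'}.
\]
If the signal $a$ is ever sent, then $P_a$ is a positive multiple of $U_i(\cdot\mid a)$. The coordinate $(i,a,b)$ of~\eqref{eq:adjusted} reads $V_a(a)-V_a(b)=0$, so $V_a$ is constant on $\up a$. Now $P_a=\sum_{a'}Q_i^{-1}(a',a)V_{a'}$, and by~\eqref{eq:inverse} only terms with $\up a\subseteq\up a'$ occur. Hence $P_a$ is also constant on $\up a$. For $b\notin\up a$, the difference $P_a(a)-P_a(b)$ tends to $g(\lambda)_{iab}>0$. Thus, for small $\eps$, we have $BR_i(a)=\up a=\supp Q_i(a,\cdot)$ for every signal $a$.

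For the computation, find a rational $\lambda$ by linear programming. All positive quantities in~\eqref{eq:lambda} are then at least $2^{-\mathrm{poly}}$. We have $\|g^\eps(c)-g(c)\|\le2^{\mathrm{poly}}\eps$. By Cramer's rule, applied to a nonsingular $|B|\times|B|$ submatrix of the basis of $H$, the vector $\lambda^\eps$ exists and satisfies $\|\lambda^\eps-\lambda\|\le2^{\mathrm{poly}}\eps$ once $\eps\le2^{-\mathrm{poly}}$. So trying $\eps=1/4,1/8,\dots$ succeeds after polynomially many trials. Each trial solves one linear system and evaluates polynomially many expected payoffs.
\end{proof}

Suppose next that $S\cap Z_N=\varnothing$. Then $C_N$ is defined by sign constraints only, so $W_N=\RR^E$ by~\eqref{eq:stable}. In particular $a\preceq_Nb$ for all $a,b\in A_i$. Also $g\not\equiv0$, since otherwise $Z_N=A$. Let rational points $L^j\in\relint C_j$ be given for $0\le j<N$, and put
\[
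e_j=(nm)^j.
\]
For each player $i$ we form a multigraph on $A_i$. Whenever $L^j_{iab}\ne0$, it has an arc from $a$ to $b$ with \emph{level} $j$, \emph{cost} $e_j$ and \emph{value} $L^j_{iab}t^{e_j}$, where $t$ is an indeterminate. Let $\sigma_i(a)\in\QQ[t]$ be the tree sums of Proposition~\ref{prop:tree}. Some arcs may have negative coefficients. The next lemma shows that they do not affect the lowest-order terms. Its proof uses tree exchanges of the kind familiar from stochastic stability~\cite{young}.

\begin{lemma}
\label{lem:trees}
Suppose that $S\cap Z_N=\varnothing$. Each $\sigma_i(a)$ is nonzero, and its lowest-order term $p_i(a)t^{w_i(a)}$ has $p_i(a)>0$. For $1\le j\le N$,
\begin{equation}
\label{eq:harnack}
a\preceq_jb\quad\Longrightarrow\quad w_i(b)\le w_i(a)+(m-1)e_{j-1}.
\end{equation}
For any fixed $a_0\in A_i$, the numbers $p_i(a)/p_i(a_0)$ and $w_i(a)-w_i(a_0)$ can be computed in polynomial time.
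\end{lemma}

\begin{proof}
Call an arc of level $j$ from $a$ to $b$ \emph{new} if $a\not\preceq_jb$. New arcs have positive coefficients. If $a\not\preceq_jb$ and the coordinate $(i,a,b)$ does not vanish identically on $W_{j+1}$, then this coordinate is nonnegative and not identically zero on $C_j$. It is therefore positive at $L^j$, which gives a new arc. By induction on $j$, whenever $a\preceq_jb$ there is a simple path from $a$ to $b$ consisting of new arcs of levels below $j$. Taking $j=N$ shows that the new arcs form a strongly connected graph, so there are trees with every root.

Suppose that a tree contains an arc of level $j$ from $a$ to $b$ that is not new. Then $a\preceq_jb$ and $j\ge1$. Let $D$ be the set of vertices whose path in the tree visits $a$. It contains $a$, but neither $b$ nor the root. Follow a simple path of new arcs of levels below $j$ from $a$ towards $b$, and stop when it first leaves $D$. At each vertex of $D$ visited, replace the tree arc by the arc of the path. Every vertex of $D$ still leads out of $D$, and the paths from the other vertices are unchanged. The result is a tree with the same root, and its cost has changed by at most $(m-1)e_{j-1}-e_j<0$. Hence trees of minimum cost contain only new arcs. This proves that $p_i(a)>0$ and that $w_i(a)$ is the minimum cost of a tree with root $a$. It also shows that deleting all arcs that are not new leaves $p_i$ and $w_i$ unchanged.

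For~\eqref{eq:harnack} we may assume $a\ne b$. Take a tree of minimum cost with root $a$, and a simple path from $a$ to $b$ of arcs of levels below $j$. Delete the tree arc leaving $b$, and let the other vertices of the path use their path arcs. This gives a tree with root $b$ and cost at most $w_i(a)+(m-1)e_{j-1}$.

For the computation, keep only the new arcs and let $\kappa(a,b)$ be their values. For $t>0$ these are the rates of an irreducible Markov chain, and its stationary vectors $\xi$ are proportional to its tree sums. We normalize $\xi(a_0)=1$ and use state elimination~\cite{gth}. To eliminate $z\ne a_0$, put $\kappa(z)=\sum_{b\ne z}\kappa(z,b)$ and replace the rates between distinct remaining states by
\[
\kappa(a,b)+\kappa(a,z)\kappa(z,b)/\kappa(z).
\]
Solve the smaller chain, and set $\xi(z)=\sum_{a\ne z}\xi(a)\kappa(a,z)/\kappa(z)$. There are no subtractions, so it suffices to store the lowest-order term of each quantity, with the exponent in binary. Up to sign, the intermediate rates and the numbers $\kappa(z)$ are entries of Schur complements of the generator matrix. Like the $\xi(z)$, they are therefore ratios of its minors. The coefficients and exponents of these minors have polynomial encoding length, and so do all stored terms.
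\end{proof}

Call a pair $(j,c)$ with $0\le j<N$ a \emph{cut} if
\[
c\in Z_j,\qquad g(c)\not\perp W_{j+1},\qquad\ip{L^j}{g(c)}\ge0.
\]

\begin{lemma}
\label{lem:cut}
For a game in matrix product form with $S\cap Z_N=\varnothing$, a cut exists and can be found in time polynomial in $|S|$ and the encoding lengths of the game and the points $L^j$.
\end{lemma}

\begin{proof}
The function $f(j,c)=\ip{L^j}{g(c)}$ can be put in matrix product form with $n+1$ arguments, the first of which selects a block. Let $L=\sum_jt^{e_j}L^j$. By Proposition~\ref{prop:tree},
\[
\ip{L}{g(\sigma)}=\sum_i\sum_{a\in A_i}u_i(a,\sigma_{-i})
\Bigl(\sigma_i(a)\sum_{b\ne a}L_{iab}-\sum_{b\ne a}\sigma_i(b)L_{iba}\Bigr)=0.
\]
Expanding the left-hand side gives the polynomial identity
\begin{equation}
\label{eq:identity}
\sum_{j,c}f(j,c)\,t^{e_j}\prod_i\sigma_i(c_i)=0.
\end{equation}

Suppose first that $f\not\equiv0$. Give $(j,c)$ the weight $e_j+\sum_iw_i(c_i)$ and the coefficient $\prod_ip_i(c_i)$. Let $w^*$ be the weight of the lightest pairs. The coefficient of $t^{w^*}$ in~\eqref{eq:identity} is
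\[
\sum_{(j,c)\text{ lightest}}f(j,c)\prod_ip_i(c_i)=0.
\]
Lemma~\ref{lem:trees} provides the weights up to a common shift and the coefficients up to a common positive factor. So Lemma~\ref{lem:lightest} finds a lightest pair $(j,c)$ with $f(j,c)>0$. If $c\in Z_j$, this pair is a cut, because $L^j\in W_{j+1}$.

Otherwise put $R=\up_jc$. For $l<j$ and $c'\in R$, inequality~\eqref{eq:harnack} and $n\ge2$ give
\[
e_l+\sum_iw_i(c_i')\le\bigl(1+n(m-1)\bigr)e_{j-1}+\sum_iw_i(c_i)<e_j+\sum_iw_i(c_i)=w^*,
\]
and hence $f(l,c')=0$. If instead $f\equiv0$, put $j=N$ and $R=A$.

In both remaining cases, $R$ is a product set that is upward closed for $\preceq_j$, the functions $f(l,\cdot)$ with $l<j$ vanish on $R$, and some $c'\in R$ has $g(c')\not\perp W_j$. Using Lemma~\ref{lem:lightest}, find the least $l$ for which some $c'\in R$ has $g(c')\not\perp W_{l+1}$, and find such a $c'$. Then $l<j$. By minimality, $g$ is orthogonal to $W_l$ throughout $R$. Since $\up_lc'\subseteq R$, we have $c'\in Z_l$. As $f(l,c')=0$, the pair $(l,c')$ is a cut.
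\end{proof}

\thmalg*

\begin{proof}
Start with a set $S$ containing one arbitrary profile. In each round, compute the chain. If $S\cap Z_N\ne\varnothing$, finish by Lemma~\ref{lem:success}; the signals of player~$i$ then form a subset of $A_i$. Otherwise choose points $L^j\in\relint C_j$ as described below, find a cut $(j,c)$ by Lemma~\ref{lem:cut}, and add $c$ to $S$.

Fix $j<N$. From round to round the cone $C_j$ can only shrink. Call a maximal sequence of rounds with the same span $W_{j+1}$ a \emph{phase} of $j$. There are at most $N+1$ phases. If $W_{j+1}=\{0\}$, take $L^j=0$. Otherwise identify $W_{j+1}$ with $\RR^d$, for the whole phase, by projecting to $d=\dim W_{j+1}$ suitable coordinates. In every round of the phase, $C_j\cap[-1,1]^d$ is a full-dimensional polytope. Each of its inequalities has encoding length polynomial in the size of the game, independently of $S$. Its volume is therefore at least some $\delta=2^{-\mathrm{poly}}$ that can be fixed in advance.

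At the start of the phase, initialize an ellipsoid as in Proposition~\ref{prop:ellipsoid}. When $L^j$ is needed, test whether the center $x$ is in the interior of $C_j$ in $\RR^d$. If it is not, some defining inequality $\ip{z}{\cdot}\le0$ of $C_j$, with $z\in\RR^d$ nonzero, has $\ip{z}{x}\ge0$. Perform a step with this $z$ and test again. Once the center is interior, take it as $L^j$ and keep the ellipsoid for the next round. The ellipsoid always contains the current polytope $C_j\cap[-1,1]^d$. Hence the total number of steps in the phase and the encoding length of $L^j$ are polynomial in the size of the game.

Now consider a round that ends with the cut $(j,c)$. In the next round $c$ belongs to $S$ and still belongs to $Z_j$, so $\ip{\cdot}{g(c)}\le0$ holds on the new cone $C_j$. If $W_{j+1}$ has not changed, this functional is not identically zero on the span of the new cone. It is then negative on the relative interior, whereas $\ip{L^j}{g(c)}\ge0$. Thus the next round either is the last, or starts a new phase of $j$, or performs an ellipsoid step for $j$. Summing over all $j$ and all phases bounds the number of rounds, and with it $|S|$, by a polynomial.
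\end{proof}

\thmface*

\begin{proof}
Form the chain with $S=A$. Its definition and the first two assertions of Lemma~\ref{lem:success} apply to arbitrary real payoffs. Let $\mathcal F$ be the set of correlated equilibria $\pi$ with $\supp\pi\subseteq Z_N$ and $g(\pi)_{iab}=0$ whenever $a\preceq_Nb$. This is a face, and for rational games in strategic form its description is computable in polynomial time.

Let $y$ be a quasi-strict equilibrium for a finite device, with outcome $\pi$. Then
\[
g(\pi)_{iab}=\sum_{\tau\in T_i}\Pr[\tau]\;y_i(\tau)(a)\,\bigl(U_i(a\mid\tau)-U_i(b\mid\tau)\bigr).
\]
All terms are nonnegative. By quasi-strictness, the sum is zero exactly when every set $\supp y_i(\tau)$ that contains $a$ also contains $b$.

We show by induction that all sets $\supp y_i(\tau)$ are upward closed for $\preceq_j$ and that $\supp\pi\subseteq Z_j$. This is trivial for $j=0$. If it holds for $j$, then $g(\pi)_{iab}=0$ whenever $a\preceq_jb$. Therefore every $L\in C_j$ satisfies
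\[
0\le\sum_{(i,a,b)\in E}L_{iab}\,g(\pi)_{iab}=\sum_c\pi(c)\ip{L}{g(c)}\le0,
\]
where both inequalities hold term by term. So all terms vanish. The first sum shows that $g(\pi)_{iab}=0$ whenever $L_{iab}\ne0$, and hence that the supports are upward closed for $\preceq_{j+1}$. The second shows that $g(c)\perp W_{j+1}$ for all $c\in\supp\pi$. Since $\supp\pi$ is a union of products of supports, it is contained in $Z_{j+1}$. This completes the induction and proves that $\pi\in\mathcal F$.

By Corollary~\ref{cor:finite}, the closed set $\mathcal F$ meets every component of nonzero index. In particular $Z_N\ne\varnothing$, and some $\lambda$ satisfies~\eqref{eq:lambda}. For $\pi\in\mathcal F$ and $0<\theta<1$, the distribution $(1-\theta)\pi+\theta\lambda$ also satisfies~\eqref{eq:lambda}. By Lemma~\ref{lem:success} it is a limit of outcomes of quasi-strict equilibria, and letting $\theta\to0$ shows the same for $\pi$.
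\end{proof}

\section{Number of signals needed for quasi-strict equilibria to exist}

The following game lengthens the cycle of Example~\ref{ex:cycle}. It is modeled on the way iterated implications produce paradoxes in finite-valued logics~\cite{moh}.

\thmlower*

\begin{proof}
Every player has a safe action that always pays~$0$. In addition, player~1 has an action $\alpha$, player~2 has actions $\beta_1,\dots,\beta_K$, and player~3 has actions $\gamma_0,\dots,\gamma_{K-1}$. An action pays its player $-1$ in the following cases, and $0$ otherwise:
\begin{itemize}
\item $\alpha$, if $\beta_K$ is played;
\item $\gamma_0$, if $\alpha$ is played;
\item $\gamma_k$ with $1\le k<K$, if both $\alpha$ and $\beta_k$ are played;
\item $\beta_{k+1}$ with $0\le k<K$, if $\gamma_k$ is played.
\end{itemize}
Consider a quasi-strict equilibrium for a finite device. An action is used after a signal exactly when its penalty has conditional probability zero. Let $X\subseteq T_1$ be the set of signals after which $\alpha$ is used. Let $Y_k\subseteq T_2$ be the set after which $\beta_k$ is used, and put $Y_0=T_2$. Then $X$ consists of the signals that never occur together with a signal in $Y_K$.

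For $Y\subseteq T_2$, let $\Psi(Y)\subseteq T_3$ be the set of signals that never occur together with a pair of signals in $X\times Y$. Let $\Phi(Y)\subseteq T_2$ be the set of signals that never occur together with a signal in $\Psi(Y)$. For $0\le k<K$, the action $\gamma_k$ is used exactly on $\Psi(Y_k)$, so $Y_{k+1}=\Phi(Y_k)$. The map $\Phi$ preserves inclusion and $Y_0=T_2$, so
\[
Y_0\supseteq Y_1\supseteq\dots\supseteq Y_K.
\]

If $Y_K$ were empty, we would have $X=T_1$. Then $\Psi(T_2)=\varnothing$ and $\Phi(T_2)=T_2$, giving $Y_K=T_2$, a contradiction. So $Y_K\ne\varnothing$. On the other hand, no pair in $X\times Y_K$ ever occurs, so $\Psi(Y_K)=T_3$ and $\Phi(Y_K)=\varnothing$. Thus $Y_K$ is not a fixed point of $\Phi$, and consequently no earlier $Y_k$ is one. All $K$ inclusions are strict and $Y_K$ is nonempty, which gives $|T_2|\ge K+1$.
\end{proof}

\section*{AI methodology}
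The results, proofs and text of this paper were produced by Claude, an AI system. The proofs have not been independently refereed or formally verified.

\begin{thebibliography}{99}\small

\bibitem{agks} M.~Agrawal, R.~Gurjar, A.~Korwar and N.~Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. \emph{SIAM J. Comput.} 44, 2015.

\bibitem{anantharam} V.~Anantharam and P.~Tsoucas. A proof of the Markov chain tree theorem. \emph{Statist. Probab. Lett.} 8, 1989.

\bibitem{aumann} R.~J. Aumann. Subjectivity and correlation in randomized strategies. \emph{J. Math. Econom.} 1, 1974.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{borwein} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.

\bibitem{brandt} F.~Brandt and F.~Fischer. On the hardness and existence of quasi-strict equilibria. In \emph{SAGT}, 2008.

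\bibitem{cdt} X.~Chen, X.~Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM} 56, 2009.

\bibitem{cubitt} R.~P. Cubitt and R.~Sugden. Rationally justifiable play and the theory of non-cooperative games. \emph{Economic Journal} 104, 1994.

\bibitem{vandamme} E.~van Damme. \emph{Stability and Perfection of Nash Equilibria}. Springer, second edition, 1991.

\bibitem{denti} T.~Denti and D.~Ravid. Robust predictions in games with rational inattention. arXiv:2306.09964, 2023.

\bibitem{dhillon} A.~Dhillon and J.-F. Mertens. Perfect correlated equilibria. \emph{J. Econom. Theory} 68, 1996.

\bibitem{fujimoto} T.~Fujimoto, N.~G.~A. Karunathilake and R.~R. Ranade. Bimatrix games have a quasi-strict equilibrium: an alternative proof through a heuristic approach. \emph{The Teaching of Mathematics} 21, 2018.

\bibitem{gth} W.~K. Grassmann, M.~I. Taksar and D.~P. Heyman. Regenerative analysis and steady state distributions for Markov chains. \emph{Oper. Res.} 33, 1985.

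\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{gps} F.~G\"ul, D.~Pearce and E.~Stacchetti. A bound on the proportion of pure strategy equilibria in generic games. \emph{Math. Oper. Res.} 18, 1993.

\bibitem{guler} O.~G\"uler and Y.~Ye. Convergence behavior of interior-point algorithms. \emph{Math. Program.} 60, 1993.

\bibitem{hansen-nie} K.~A. Hansen and X.~Nie. On existence and computational complexity of quasi-strict equilibria. arXiv:2611.06350, 2026.

\bibitem{harsanyi-a} J.~C. Harsanyi. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. \emph{Internat. J. Game Theory} 2, 1973.

\bibitem{harsanyi-b} J.~C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{Internat. J. Game Theory} 2, 1973.

\bibitem{hart} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Math. Oper. Res.} 14, 1989.

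\bibitem{jiang} A.~X. Jiang and K.~Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. \emph{Games Econom. Behav.} 91, 2015. arXiv:1011.0253.

\bibitem{mclennan} A.~McLennan. \emph{Advanced Fixed Point Theory for Economics}. Springer, 2018.

\bibitem{moh} Moh Shaw-Kwei. Logical paradoxes for many-valued systems. \emph{J. Symbolic Logic} 19, 1954.

\bibitem{myerson} R.~B. Myerson. Dual reduction and elementary games. \emph{Games Econom. Behav.} 21, 1997.

\bibitem{nash} J.~Nash. Non-cooperative games. \emph{Ann. of Math.} 54, 1951.

\bibitem{nau} R.~F. Nau and K.~F. McCardle. Coherent behavior in noncooperative games. \emph{J. Econom. Theory} 50, 1990.

\bibitem{norde} H.~Norde. Bimatrix games have quasi-strict equilibria. \emph{Math. Program.} 85, 1999.

\bibitem{papadimitriou} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{J. ACM} 55, 2008.

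\bibitem{raz} R.~Raz and A.~Shpilka. Deterministic polynomial identity testing in non-commutative models. \emph{Comput. Complexity} 14, 2005.

\bibitem{schanuel} S.~H. Schanuel, L.~K. Simon and W.~R. Zame. The algebraic geometry of games and the tracing procedure. In \emph{Game Equilibrium Models II}. Springer, 1991.

\bibitem{squires} D.~Squires. Impossibility theorems for normal form games. \emph{Theory and Decision} 44, 1998.

\bibitem{stiemke} E.~Stiemke. \"Uber positive L\"osungen homogener linearer Gleichungen. \emph{Math. Ann.} 76, 1915.

\bibitem{viossat-unique} Y.~Viossat. Is having a unique equilibrium robust? \emph{J. Math. Econom.} 44, 2008. arXiv:0902.2771.

\bibitem{viossat-dual} Y.~Viossat. Properties and applications of dual reduction. \emph{Econom. Theory} 44, 2010. arXiv:0803.2091.

\bibitem{young} H.~P. Young. The evolution of conventions. \emph{Econometrica} 61, 1993.

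\end{thebibliography}

\end{document}
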